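# Size Beyond Cost: A Product Theorem for Genuine QBF Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size-cost-capacity technique of Beyersdorff, Blinkhorn and Hinde bounds the size of QBF refutations by counting the universal player's responses in one quantifier block. On $N$ variables it cannot give more than $2^{N/2}$. We prove a product theorem under which hardness multiplies across blocks. It applies to formulas that play copies of a small game in succession and check the outcome in the last block.

The main application is an explicit family of 3-CNF QBFs, with $\Theta(N/\log N)$ alternations, that requires refutations of size $2^{N-o(N)}$ even when propositional reasoning is free. The bound holds for the QBF versions of Cutting Planes, resolution over parities, Res(2), resolution, and Polynomial Calculus without twin variables. Its exponent is optimal up to the $o(N)$ term. A 4-CNF variant gives the same bound for ordinary long-distance Q-resolution.

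Finally, we construct formulas with trivial winning strategies whose cost remains linear under every weakening of the prefix. They still have genuine lower bounds of $2^{\Omega(N/\log N)}$ in all three systems to which size-cost-capacity was originally applied.

## 1. Introduction

### 1.1. Proof size and exhaustive search

A false quantified Boolean formula (QBF) on $N$ variables can be refuted in about $2^N$ steps by walking through its game tree. Proof complexity asks how much of this work a given form of reasoning can save. Since solver runs can be read as proofs, the answer constrains whole classes of algorithms.

Many QBF calculi have the form $\mathsf P{+}\forall\mathsf{red}$, in which a propositional system $\mathsf P$ is equipped with universal reduction [BBC16]. A lower bound for such a calculus is *genuine* if it survives when all propositional inferences are free [BHP20].

Beyersdorff, Blinkhorn and Hinde [BBH19] gave a general source of genuine bounds: the size of a refutation is at least the *cost* of the formula divided by the *capacity* of the proof. They applied this to QU-Resolution, Cutting Planes ($\mathsf{CP}$) and Polynomial Calculus with Resolution ($\mathsf{PCR}$). Their equality formulas need $2^{N/3}$ lines in the first two systems. They also proposed cost as a third reason for hardness, next to propositional hardness and circuit lower bounds.

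This leaves two questions. How large can a genuine lower bound be? And do these three reasons account for all hardness? Cost never exceeds $2^{N/2}$, so a full answer to either question needs a different technique.

### 1.2. Our contributions

#### A product theorem

We study formulas in which the players take $m$ turns at a small game, the *gadget*. The existential player wins if the universal player answers incorrectly in any round. We define the *local cost* $K$ of a gadget and the *local capacity* $\kappa$ of a class of proof lines. The Product Theorem (Theorem 4.8) states that every refutation has size at least
$$(K/\kappa)^m .$$
Local cost measures how hard the gadget is for decision lists. It can be very large even if the universal player has only two responses.

#### Applications of the technique

**A. Genuine lower bounds of size $2^{N-o(N)}$.** The *lookup formulas* are explicit false 3-QCNFs with $N$ variables, at most $2N$ clauses and $\Theta(N/\log N)$ alternations. Their semantic refutations have size at least
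$$2^{\,N-O(N\log\log N/\log N)}$$
(Theorem 6.3). This holds for dag-like proofs whose lines come from any one of these classes:

- linear inequalities with arbitrary coefficients;
- disjunctions of parity equations;
- 2-DNFs;
- clauses;
- polynomial equations over a fixed field, without twin variables, measured by monomials.

Size $O(N2^N)$ always suffices (Proposition 6.4). We do not obtain the near-maximal bound for $\mathsf{PCR}$, and Section 9 explains the obstacle.

**B. Long-distance resolution.** It was asked in [BBH19] whether the ideas behind size-cost-capacity can be adapted to long-distance Q-resolution, the calculus behind clause learning in QCDCL solvers. The Product Theorem can be. After a transformation that adds one variable and raises the width to four, the bound in A holds for ordinary long-distance refutations (Theorem 7.2).

**C. Hardness that cost does not detect.** The *non-equality formulas* have a winning strategy consisting of literals and constants. Their cost is $O(N)$, even after restricting existential variables and weakening the prefix. Nevertheless, their semantic refutations in QU-Resolution, $\mathsf{CP}{+}\forall\mathsf{red}$ and $\mathsf{PCR}{+}\forall\mathsf{red}$ have size $2^{\Omega(N/\log N)}$ (Theorem 8.3). The three reasons above are therefore not exhaustive in any of these systems.

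### 1.3. Relation to previous work

Bounds of the form $2^{(1-\varepsilon)N}$ are proof-theoretic counterparts of the Strong Exponential Time Hypothesis. For CNFs of large constant width they are known for tree-like resolution [PI00], regular resolution [BI13], and resolution with limited irregularity [BT17]. For general resolution, [BI13] obtains $(3/2)^{(1-\varepsilon)N}$. An exponential bound for dag-like resolution over parities appeared recently [Bra26], with an exponent far below $N$. For quantified 3-CNFs, the hypothesis itself implies hardness at width three [CIP13]. Our bounds are unconditional.

The closest QBF work, besides [BBH19], extracts decision lists from refutations [BBC16, BCMS18, MS21]. Multi-output lists characterise genuine size in QU-Resolution [BBMP23] and in Polynomial Calculus [BHKS24] for bounded alternation. We use unbounded alternation to multiply decision-list bounds instead. The weight technique for expansion calculi [BB18] also works across blocks, but it counts responses and so shares the $2^{N/2}$ ceiling. We know of no earlier bound with exponent $(1-o(1))N$ for the cutting-planes, parity, algebraic or long-distance calculi.

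Several ingredients are borrowed. Our extraction procedure is a version of round-based strategy extraction [GVB11, BBH19]. We use greedy set covering [Chv79], Chow parameters [Cho61], a simple case of zero-pattern counting [RBG01], and the Erdős–Selfridge potential [ES73]. Making a truth table part of the input is Andreev's device [And87]. Reading merged literals as functions follows [BJJW15]. Duplicating clauses to obstruct merging appears, in a different form, in [BCJ15].

### 1.4. Organisation of the paper

Section 2 gives the background, and Section 3 defines products of gadgets. Section 4 proves the Product Theorem, and Section 5 bounds local capacity. Sections 6, 7 and 8 contain the three applications. Section 9 lists open problems.

## 2. Preliminaries

### 2.1. Quantified Boolean formulas

A *QCNF* is a closed prenex QBF $\mathcal Q\cdot\phi$ whose matrix $\phi$ is a CNF. In a *$k$-QCNF* every clause has at most $k$ literals. The two players assign the variables in the order of the prefix, and the universal player wins if $\phi$ is falsified. She has a winning strategy exactly when the formula is false.

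The *cost* of a false QBF is the least $k$ such that some winning strategy uses at most $k$ different responses in each universal block [BBH19]. Logarithms are to base two.

### 2.2. Lines and semantic refutations

A *line* is an expression with an associated Boolean function. Entailment, equivalence and dependence on a variable always refer to this function. We write $L[\tau]$ for the restriction of $L$ by a partial assignment $\tau$.

**Definition 2.1 (semantic refutation).** A *semantic refutation* of $\mathcal Q\cdot\phi$ is a sequence of lines $L_1,\dots,L_s$, with $L_s$ identically false, in which each line is obtained by one of two rules.

- *Consequence.* The line is entailed by $\phi$ together with the earlier lines.
- *Reduction.* The line is equivalent to $L_j[\beta]$ for an earlier line $L_j$. Here $\beta$ is a partial assignment to a universal block $U$, and $L_j$ depends on no variable right of $U$.

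Every $\mathsf P{+}\forall\mathsf{red}$ refutation has this form, and so does every semantic refutation in the sense of [BBH19].

A *line class* is a set of lines that is closed under restriction and carries a size measure $\|L\|\in\mathbb N$. The measure is zero exactly on tautologies and does not increase under restriction. The size of a refutation is $\sum_r\|L_r\|$. We use five classes.

| Lines | Base system | Size of a non-tautological line |
|---|---|---|
| clauses | resolution | 1 |
| linear inequalities | $\mathsf{CP}$ | 1 |
| disjunctions of affine equations over $\mathbb F_2$ | $\mathsf{Res}(\oplus)$ | 1 |
| 2-DNFs | $\mathsf{Res}(2)$ | 1 |
| multilinear equations $P=0$ over a fixed field | $\mathsf{PC}$ | number of monomials of $P$ |

Making a polynomial multilinear does not increase its number of monomials, so the last row covers all $\mathsf{PC}$ proofs. The system $\mathsf{PCR}$ also has a *twin variable* $\bar x=1-x$ for each $x$, and its size is again the total number of monomials. It occurs only in Sections 8 and 9.

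## 3. Our framework

In this section we define the formulas to which the technique applies.

**Definition 3.1 (gadget).** A *gadget* is a relation $G\subseteq\{0,1\}^b\times\{0,1\}^\ell$ in which every $a\in\{0,1\}^b$ is related to some $c$. We call $c$ a *correct answer* to $a$ if $(a,c)\in G$, and an *incorrect answer* otherwise. A Boolean function is identified with its graph.

**Definition 3.2 (product).** Consider a QCNF
$$\exists Y\ \exists X_1\forall U_1\cdots\exists X_m\forall U_m\ \exists T\cdot\phi$$
with $|X_i|=b$ and $|U_i|=\ell$. It is an *$m$-fold product of $G$* if some assignment $\eta$ to $Y$ has the following property. For all values $a_i$ of $X_i$ and $c_i$ of $U_i$, the CNF $\phi[\eta,a_1,c_1,\dots,a_m,c_m]$ is satisfiable if and only if some $c_i$ is an incorrect answer to $a_i$. The set $Y$ may be empty.

For example, take the equality formulas of [BBH19] and interleave the prefix as $\exists x_1\forall u_1\cdots\exists x_m\forall u_m\exists t_1\cdots t_m$. The result is a product of the identity function on one bit.

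It matters that $T$ comes last. A line that depends on $T$ cannot be reduced, so a refutation must record its progress in the variables of the game itself. We shall see that, at every position, it disposes of the possible next moves in an order that behaves like a decision list for $G$. A random play that avoids the easy parts of all these lists is unlikely to be refuted by any one line.

## 4. The Product Theorem

In this section we define the two local measures, describe strategy extraction for products, and prove the central result.

### 4.1. Local cost

**Definition 4.1 (decision list).** A *test family* $\mathcal F$ is a set of non-empty subsets of $\{0,1\}^b$, each with an integer weight $w(F)\ge1$. An *$\mathcal F$-decision list* for $G$ is a sequence $(F_1,c_1),\dots,(F_k,c_k)$ with $F_j\in\mathcal F$, such that:

- the sets $F_j$ cover $\{0,1\}^b$;
- $c_j$ is a correct answer to $a$ whenever $F_j$ is the first set containing $a$.

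Its *weight* is $\sum_j w(F_j)$.

**Definition 4.2 (local cost).** A *schedule* is a function $d:\{0,1\}^b\to\mathbb N$. A *slice* of $d$ is a set
$$F\cap\{a: d(a)\ge r\},\qquad F\in\mathcal F,\ r\in\mathbb N,$$
whose elements have a common correct answer.

The gadget $G$ has *local cost at least $K$* for $\mathcal F$ if, for every schedule, there is a probability distribution on $\{0,1\}^b$ that gives each slice probability at most $w(F)/K$.

Local cost is at least the decision-list complexity divided by $b+1$.

**Lemma 4.3.** *If every $\mathcal F$-decision list for $G$ has weight at least $D>0$, then $G$ has local cost at least $D/(b+1)$ for $\mathcal F$.*

*Proof.* Put $K=D/(b+1)$, and suppose that some schedule $d$ admits no suitable distribution. Then the uniform distribution on any non-empty set $S$ fails. Hence some slice covers more than a fraction $w(F)/K$ of $S$, and in particular $w(F)<K$.

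Cover $\{0,1\}^b$ by repeatedly applying this to the set of uncovered points. Let $W$ be the total weight used before the last step. A point is still uncovered at that stage, so $1\le 2^be^{-W/K}$ and $W\le Kb$. The total weight is therefore less than $K(b+1)=D$.

Write the chosen slices as $F_j\cap\{d\ge r_j\}$, with common correct answers $c_j$, and order them so that $r_1\le r_2\le\cdots$. Given $a$, let $F_j$ be the first set containing it. The point $a$ lies in some chosen slice, whose index $k$ satisfies $k\ge j$. Thus $d(a)\ge r_k\ge r_j$, so $a$ lies in slice $j$ and $c_j$ is a correct answer to it.

We have built a decision list of weight less than $D$, a contradiction. ∎

### 4.2. Local capacity

The second measure describes how a line acts on one round when all other variables are left open.

**Definition 4.4 (local capacity).** A line class has *local capacity at most $\kappa$* for $\mathcal F$ if the following holds. Let $L$ be a line of the class, and let $X$ and $U$ be disjoint sets of $b$ and $\ell$ variables. Then there is a sequence of pairs $(F_j,c_j)\in\mathcal F\times\{0,1\}^\ell$ such that:

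- **(C1)** $L[X{=}a,U{=}c_j]$ is not a tautology for any $a\in F_j$;
- **(C2)** $\|L[X{=}a,U{=}c]\|\le|\{j:a\in F_j\}|$ for all $a$ and $c$;
- **(C3)** $\sum_j w(F_j)\le\kappa\|L\|$.

### 4.3. Strategy extraction and the Product Theorem

Fix an $m$-fold product of $G$ with its assignment $\eta$, and a semantic refutation $L_1,\dots,L_s$. For now the lines may be arbitrary.

A *position of depth $i$* is an assignment $p=(\eta,a_1,c_1,\dots,a_i,c_i)$. Let $e(p)$ be the least $r$ such that $L_r$ depends only on variables assigned by $p$ and is falsified by $p$. This exists because $L_s$ is identically false. If $i<m$, put
$$e(p,a)=\min_c e(p,a,c),$$
and fix an answer $c(p,a)$ that attains the minimum.

**Definition 4.5 (extraction tree).** The *extraction tree* has root $\eta$. A node $p$ of depth less than $m$ has the children $(p,a,c(p,a))$ for $a\in\{0,1\}^b$. The *critical line* of a leaf $\sigma$ is $L_{e(\sigma)}$.

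A line that counts towards $e(p)$ also counts for every extension of $p$. Hence
$$e(p)\ \ge\ e(p,a)\ =\ e(p,a,c(p,a)),\tag{1}$$
so $e$ is non-increasing along every branch. The critical line of $\sigma$ is the first line that is independent of $T$ and falsified by $\sigma$.

The next lemma says that, up to time $e(p,a)$, the refutation excludes no play in which the move $a$ is answered incorrectly.

**Lemma 4.6.** *Let $p$ be a node of depth $i-1<m$, and let $c$ be an incorrect answer to $a$. Let $\tau$ assign all variables outside $T$ and extend $(p,a,c)$. Then $\tau$ has an extension that satisfies $\phi$ and every line $L_r$ with $r\le e(p,a)$.*

*Proof.* By Definition 3.2, each such $\tau$ has an extension $\tau^*$ satisfying $\phi$. Fix one for each $\tau$. We show by induction on $r\le e(p,a)$ that every $\tau^*$ satisfies $L_r$. This is immediate if $L_r$ is obtained by consequence.

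Suppose that $L_r\equiv L_j[\beta]$ is a reduction on $U_k$. Let $\tau'$ be $\tau$ overwritten by $\beta$. Since $L_j$ is independent of $T$, it suffices to show that $\tau'$ satisfies $L_j$.

If $k>i$, then $\tau'$ still extends $(p,a,c)$, and the inductive hypothesis applies.

If $k\le i$, then $\tau'$ begins with a position $(p',a',c')$ of depth $k$. Here $p'$ is the node of depth $k-1$ on the path to $p$, and $a'$ is the $k$th existential move of $\tau$. By (1),
$$j<r\le e(p,a)\le e(p',a')\le e(p',a',c').$$
The line $L_j$ depends only on variables assigned by $(p',a',c')$. It is therefore satisfied by that position. ∎

**Corollary 4.7.**

1. *Suppose that $p$ is a node, $L_r$ is independent of $T$, $r\le e(p,a)$, and $L_r[p,a,c]$ is not a tautology. Then $c$ is a correct answer to $a$.*
2. *Every answer $c(p,a)$ in the extraction tree is correct.*
3. *No critical line is obtained by reduction.*

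*Proof.* Part 1 is immediate from Lemma 4.6. Part 2 is part 1 with $r=e(p,a)$.

For part 3, suppose that the critical line of $\sigma$ is a reduction $L_j[\beta]$ on $U_k$. Then $\sigma$ overwritten by $\beta$ falsifies $L_j$. Let $p$ be the ancestor of $\sigma$ at depth $k-1$, and let $a$ be the $k$th existential move of $\sigma$. We obtain $e(p,a)\le j<e(\sigma)$, contrary to (1). ∎

**Theorem 4.8 (Product Theorem).** *Let $G$ have local cost at least $K$ for $\mathcal F$, and let the line class $\mathcal L$ have local capacity at most $\kappa$ for $\mathcal F$. Consider a semantic refutation of an $m$-fold product of $G$ whose critical lines belong to $\mathcal L$. Then the total size of its critical lines is at least $(K/\kappa)^m$.*

*Proof.* At each inner node $p$, let $\mu_p$ be the distribution that Definition 4.2 provides for the schedule $a\mapsto e(p,a)$. Starting from a node $p$, choose a random leaf $\sigma$ by drawing each move from the distribution at the current node. Write $\Pr_p$ for the resulting probability.

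Fix a critical line $L_r$. We claim that every node $p$ of depth $i$ satisfies
$$\Pr\nolimits_p[e(\sigma)=r]\ \le\ (\kappa/K)^{m-i}\,\|L_r[p]\|.\tag{2}$$

We argue by downward induction on $i$. If $i=m$ and $e(p)=r$, then $L_r[p]$ is false and has size at least one. So (2) holds at the leaves.

Let $i<m$, and put $A=\{a:e(p,a)\ge r\}$. By (1), a leaf with $e(\sigma)=r$ can only be reached through a move in $A$. Apply Definition 4.4 to $L_r[p]$ and the blocks $X_{i+1},U_{i+1}$, obtaining pairs $(F_j,c_j)$. The inductive hypothesis and (C2) give
$$
\begin{aligned}
\Pr\nolimits_p[e(\sigma)=r]
&\le(\kappa/K)^{m-i-1}\sum_{a\in A}\mu_p(a)\,\|L_r[p,a,c(p,a)]\|\\
&\le(\kappa/K)^{m-i-1}\sum_j\mu_p(F_j\cap A).
\end{aligned}
$$
By (C1) and Corollary 4.7(1), $c_j$ is a correct answer to every element of $F_j\cap A$. This set is therefore a slice, and its probability is at most $w(F_j)/K$. Now (C3) yields (2).

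Finally, apply (2) at the root and sum over the critical lines. The left-hand sides sum to one, and $\|L_r[\eta]\|\le\|L_r\|$. ∎

## 5. Capacity bounds

We now attach a test family to each line class and show that some Boolean function has nearly maximal local cost for it.

**Proposition 5.1.** *The following bounds on local capacity hold. Empty sets are omitted from each family.*

| Lines | Test family | Weight | Local capacity |
|---|---|---|---|
| clauses | subcubes | 1 | at most 1 |
| linear inequalities | halfspaces $\{a:\lambda(a)<\theta\}$, $\lambda$ linear | 1 | at most 1 |
| disjunctions of affine equations | affine subspaces of $\mathbb F_2^b$ | 1 | at most $2^\ell$ |
| 2-DNFs | solution sets of 2-CNFs | 1 | at most $2^\ell$ |
| multilinear equations | supports $\{a:g(a)\ne0\}$ of polynomials | least number of monomials of such a $g$ | at most $2^\ell$ |

*Proof.* For a tautology, take the empty sequence. Otherwise, put
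$$S_c=\{a: L[X{=}a,U{=}c]\text{ is not a tautology}\}.$$

*Clauses and inequalities.* For a clause, let $c^*$ falsify its $U$-literals. Then $S_{c^*}$ is a subcube. For an inequality $\lambda_X+\lambda_U+\lambda_Z\ge\theta$, where $Z$ is the set of remaining variables, let $c^*$ minimise $\lambda_U$. Then
$$S_{c^*}=\{a:\lambda_X(a)<\theta-\lambda_U(c^*)-\min\lambda_Z\}$$
is a halfspace. In both cases $S_c\subseteq S_{c^*}$ for every $c$, so the single pair $(S_{c^*},c^*)$ suffices.

*Affine equations and 2-DNFs.* The set $S_c$ is the projection to $X$ of the set of assignments falsifying $L[U{=}c]$. In the first case that set is an affine subspace, and so is its projection. In the second it is defined by a 2-CNF. So is its projection, because eliminating a variable by resolution preserves width two. Take all pairs $(S_c,c)$ with $S_c\neq\emptyset$.

*Polynomials.* For each $c$, write
$$P[U{=}c]=\sum_M g_{c,M}(X)\,M,$$
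where $M$ ranges over the multilinear monomials in the remaining variables. Take the pair $(\operatorname{supp}g_{c,M},c)$ for every non-zero $g_{c,M}$.

The polynomial $P[X{=}a,U{=}c]$ has exactly one monomial for each $M$ with $g_{c,M}(a)\ne0$. A non-zero multilinear polynomial does not vanish on the whole cube. This gives (C1) and (C2). For each $c$, the polynomials $g_{c,M}$ together have at most $\|L\|$ monomials, which gives (C3). ∎

**Lemma 5.2.** *For each of these five families and each $b\geq1$, some function $h:\{0,1\}^b\to\{0,1\}$ has local cost at least $2^b/(2(b+1)^3)$.*

*Proof.* Put $\gamma=2(b+1)^2-2$. We first check that each family has at most $2^{\gamma k}$ sets of weight $k$.

There are at most $2^{b(b+1)}$ affine subspaces, and these include the subcubes. There are at most $2^{2b^2}$ non-empty solution sets of 2-CNFs.

A halfspace $F$ is determined by $|F|$ and $\sum_{a\in F}a$. Indeed, suppose that $F=\{\lambda<\theta\}$ and $F'\neq F$ agree on these data. Then $\lambda$ has the same average on the non-empty sets $F\setminus F'$ and $F'\setminus F$, which is impossible. So there are at most $(2^b+1)^{b+1}\le2^{(b+1)^2}$ halfspaces.

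Let $g$ have monomials $M_1,\dots,M_k$ and zero set $Z$, and put $v(a)=(M_1(a),\dots,M_k(a))$. The vectors $v(a)$ with $a\in Z$ span a proper subspace, and $Z$ consists of exactly those $a$ for which $v(a)$ lies in that subspace. Thus $Z$ is determined by $k$ monomials and fewer than $k$ points. There are at most $2^{2bk}$ possibilities.

Now count the decision lists of weight $W'$. There are $2^{W'-1}$ ways to split the weight, at most $2^{W'}$ choices of answers, and at most $2^{\gamma W'}$ choices of sets. Hence fewer than $2^{(\gamma+2)W}$ lists have weight at most $W$.

Take $W=\lfloor2^b/(\gamma+2)\rfloor$. One of the $2^{2^b}$ Boolean functions then has no list of weight at most $2^b/(2(b+1)^2)$. Apply Lemma 4.3. ∎

For clauses, the Product Theorem determines the genuine size of a product up to a factor of $b+1$ per round.

**Proposition 5.3.** *Let $\Phi$ be an $m$-fold product of $G$ with $Y=\emptyset$. Let $D\ge2$ be the least length of a subcube decision list for $G$. The smallest semantic refutation of $\Phi$ by clauses has size between $(D/(b+1))^m$ and $4D^m$.*

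*Proof.* The lower bound follows from Lemma 4.3, Theorem 4.8 and Proposition 5.1.

For the upper bound, let $(F_j,c_j)_{j\le D}$ be a shortest list. For $J=(j_1,\dots,j_i)$, let $C_J$ be the clause negating
$$X_k\in F_{j_k}\ \text{ and }\ U_k=c_{j_k}\quad\text{for all }k\le i.$$
For $i\geq1$, let $C'_J$ be its reduction on $U_i$. Traverse the tree of sequences of length at most $m$ depth first, visiting children in increasing order. On leaving $J$, write down $C_J$ and then $C'_J$.

If $i<m$, then $C_J$ follows from the clauses $C'_{J,j}$, because the sets $F_j$ cover the cube.

If $i=m$, consider an assignment that falsifies $C_J$ and satisfies the earlier lines. The clauses $C'_{j_1,\dots,j_{k-1},j}$ show that $X_k\notin F_j$ for all $k$ and all $j<j_k$. Every answer is therefore correct, and the assignment falsifies $\phi$.

The last line is the empty clause, and there are $1+2\sum_{i=1}^mD^i\le4D^m$ lines. ∎

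## 6. Formulas of near-maximal hardness

Lemma 5.2 does not name a hard function. To obtain explicit formulas, we let the existential player choose one by writing its truth table in the first block.

**Definition 6.1 (lookup formulas).** Let $b\ge1$ and $m=2^b$. The formula $\mathrm{LU}(b)$ has the prefix
$$\exists Y\ \exists X_1\forall u_1\cdots\exists X_m\forall u_m\ \exists T,$$
where $Y=\{y_a:a\in\{0,1\}^b\}$ and $X_i=\{x_{i,1},\dots,x_{i,b}\}$.

The block $T$ consists of $z_1,\dots,z_b$, $t_1,\dots,t_m$, $q_0,\dots,q_m$, and a variable $v_s$ for each binary string $s$ of length less than $b$. For $|s|=b$, the symbol $v_s$ stands for $y_s$. We write $v$ for the variable indexed by the empty string. The matrix has four groups of clauses.

1. For $1\le j\le b$ and $|s|=j-1$, the four clauses expressing
$$\neg z_j\to(v_s\leftrightarrow v_{s0})\quad\text{and}\quad z_j\to(v_s\leftrightarrow v_{s1}).$$
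2. For all $i$ and $j$, the two clauses expressing $t_i\to(z_j\leftrightarrow x_{i,j})$.
3. For all $i$, the two clauses expressing $t_i\to(u_i\ne v)$.
4. The clauses $q_0$ and $\neg q_m$, and $\neg q_{i-1}\vee t_i\vee q_i$ for $1\le i\le m$.

This is a 3-QCNF with
$$N=(b+5)m+b$$
variables and $(2b+7)m-2\le2N$ clauses.

**Lemma 6.2.** *The formula $\mathrm{LU}(b)$ is false. It is an $m$-fold product of every function $h:\{0,1\}^b\to\{0,1\}$.*

*Proof.* Group 1 forces $v=y_z$, and it can be satisfied for every choice of $z$ and $Y$. Group 4 can be satisfied exactly when some $t_i$ is true. If $t_i$ is true, then groups 2 and 3 require $z=X_i$ and $u_i\ne v$. If $t_i$ is false, its clauses in those groups are satisfied.

The matrix is therefore satisfiable in $T$ if and only if $u_i\ne y_{X_i}$ for some $i$. The universal player wins by playing $u_i=y_{X_i}$. The assignment $\eta(y_a)=h(a)$ witnesses the second claim. ∎

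**Theorem 6.3.** *Every semantic refutation of $\mathrm{LU}(b)$ whose lines belong to one of the five classes of Section 2.2 has size at least*
$$\left(\frac{2^b}{4(b+1)^3}\right)^{m}=2^{\,N-O(N\log\log N/\log N)}.$$
*In particular, the bound holds in $\mathsf{CP}{+}\forall\mathsf{red}$, $\mathsf{Res}(\oplus){+}\forall\mathsf{red}$, $\mathsf{Res}(2){+}\forall\mathsf{red}$, $\mathsf{PC}{+}\forall\mathsf{red}$ over any field, and QU-Resolution.*

*Proof.* Choose $h$ by Lemma 5.2 for the test family of the class. By Lemma 6.2, the formula is a product of $h$. Since $\ell=1$, Proposition 5.1 gives local capacity at most two. Theorem 4.8 yields the first expression.

Its logarithm is
$$m\bigl(b-3\log(b+1)-2\bigr)=N-b-m\bigl(3\log(b+1)+7\bigr).$$
The estimate follows from $m\le N/b$ and $b=\Theta(\log N)$. ∎

The next proposition shows that the leading term cannot be improved and that cost cannot reach it.

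**Proposition 6.4.** *Let $\Phi$ be a false QCNF on $N$ variables. Then $\operatorname{cost}(\Phi)\le2^{N/2}$, and $\Phi$ has a semantic refutation of size $O(N2^N)$ in each of the five classes.*

*Proof.* A strategy maps existential assignments to universal ones. One of the two sets of variables has at most $N/2$ elements, so the range of the strategy has at most $2^{N/2}$ elements.

Fix a winning strategy, and play one variable at a time. For each partial play that follows the strategy, take the clause negating it. The clauses of complete plays are entailed by $\phi$. Every other clause follows from those of its one-step extensions by resolution or reduction. This uses fewer than $2^{N+1}$ clauses, and clauses belong to each of the first four classes.

For polynomials, let $P_k$ be the multilinear indicator of the event that the first $k$ universal variables follow the strategy. For the largest $k$, the line $P_k=0$ is entailed by $\phi$. The line $P_{k-1}=0$ follows from the two reductions of $P_k=0$ on the $k$th universal variable. Finally, $P_0=1$. There are $O(N)$ lines, each with at most $2^N$ monomials. ∎

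The lookup formulas themselves have cost at most two. They have only $m$ universal variables, so no rearrangement of their prefix has cost above $2^{O(N/\log N)}$.

## 7. Long-distance resolution

In *long-distance Q-resolution* [BJ12], a clause may contain *merged literals* $u^*$ on universal variables. The axioms are the clauses of the matrix, and there are two rules.

- *Reduction* deletes $u$, $\neg u$ or $u^*$ from a clause that has no existential variable right of $u$.
- *Resolution* derives the union of $C_1$ and $C_2$ from $C_1\vee x$ and $C_2\vee\neg x$. The pivot $x$ is existential, and no other existential variable may occur with opposite signs. Suppose that a universal variable $u$ occurs in both premises, other than as the same unmerged literal. Then $x$ must be left of $u$, and the resolvent contains $u^*$.

Merged literals can represent complicated functions, so local capacity cannot be bounded for these lines directly. However, Theorem 4.8 concerns only critical lines. We modify the formula so that these contain no merged literals.

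**Definition 7.1 (mirror).** Let $\Phi$ be a product with last block $T$. For a clause $C$, let $C^\flat$ be the result of negating all its $T$-literals. The *mirror* $\Phi^\pm$ is obtained by adding a new variable $f$ to $T$ and replacing each clause $C$ by
$$C\vee f\qquad\text{and}\qquad C^\flat\vee\neg f.$$

Under any assignment to the variables outside $T$, the new matrix is satisfiable exactly when the old one is. Hence $\Phi^\pm$ is a product of the same gadget. From now on, $T$ includes $f$. The new matrix is invariant under negating all variables of $T$.

**Theorem 7.2.** *Let $\Phi$ be an $m$-fold product of a Boolean function with local cost at least $K$ for subcubes. Every long-distance Q-resolution refutation of $\Phi^\pm$ has at least $K^m$ clauses. In particular, the 4-QCNF $\mathrm{LU}(b)^\pm$ requires $2^{N-O(N\log\log N/\log N)}$ clauses.*

*Proof.* Let $\pi$ be a refutation. We proceed in three steps.

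*Step 1: translation to a semantic refutation.* For each clause $C$ of $\pi$ and each universal variable $u$ in $C$, we define a function $g_{C,u}$ of the existential variables left of $u$.

- It is $0$ for the literal $u$, and $1$ for $\neg u$.
- At a step that merges $u$, it takes the value of the function belonging to the premise whose pivot literal is false.
- Otherwise it is inherited from a premise containing $u$.

Let $L_C$ be the disjunction of the existential literals of $C$ and the conditions $u\ne g_{C,u}$. If $C$ has no merged literal, then $L_C$ is just $C$. The line $L_C$ is falsifiable, and it depends on $T$ exactly when $C$ has a $T$-literal.

An assignment that falsifies the line of a resolvent also falsifies the line of the premise whose pivot literal is false. So resolution steps are instances of consequence.

Suppose that a reduction deletes $u_k$ from $C$. Let $u_l$, with $l\ge k$, be the rightmost universal variable of $C$. Then $L_C$ depends on no variable right of $u_l$. The conjunction of its two reductions on $u_l$ is $L_C$ with the condition on $u_l$ removed. Repeat this from right to left until the condition on $u_k$ has been removed. The resulting line entails the line of the reduced clause.

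Inserting these auxiliary lines turns $\pi$ into a semantic refutation.

*Step 2: the form of a critical line.* A critical line is not obtained by reduction, by Corollary 4.7(3). Nor is it entailed by earlier lines that are independent of $T$, since the leaf would falsify one of those. This excludes the auxiliary lines and the clauses obtained by reduction in $\pi$. Axioms are excluded because they contain the variable $f$.

The critical line of a leaf $\sigma$ is therefore $L_C$ for a resolvent $C$ without $T$-literals. Its pivot is a variable $t\in T$, as otherwise both premises would be independent of $T$. The $T$-parts of the two premises are the unit clauses $t$ and $\neg t$.

*Step 3: critical lines have no merged literals.* Call a clause $D$ of $\pi$ *active* if it precedes $C$ and $\sigma$ falsifies every disjunct of $L_D$ other than its $T$-literals. Write $D_T$ for the clause formed by those literals.

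A step with pivot in $T$ cannot merge any variable, so both premises of $C$ are active. An active clause has a $T$-literal, because $L_C$ is critical. It is therefore not obtained by reduction.

Fix $i\le m$. Let $\psi$ be the restriction by $\sigma$ of those matrix clauses that do not contain the variable $u_i$. We claim that $\psi$ entails $D_T$ for every active clause $D$ that does not contain $u_i$. We use induction along $\pi$.

If $D$ is an axiom, then $D_T$ belongs to $\psi$. If $D$ is a resolvent, then neither premise contains $u_i$. For a pivot in $T$, both premises are active and $D_T$ is the resolvent of their $T$-parts. For any other pivot, the premise whose pivot literal is falsified by $\sigma$ is active, and its $T$-part is contained in $D_T$. This proves the claim.

All answers in $\sigma$ are correct, by Corollary 4.7(2). Flipping $u_i$ produces an incorrect answer and leaves $\psi$ unchanged, so $\psi$ is satisfiable. It is also invariant under negating all variables of $T$. Hence $\psi$ entails no unit clause.

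By the claim, both premises of $C$ contain $u_i$. The pivot is right of $u_i$, so they contain it as the same unmerged literal. As $i$ was arbitrary, $C$ has no merged literal.

Every critical line is thus an ordinary clause of $\pi$. Theorem 4.8 applies with $\kappa=1$ and gives the bound $K^m$. The last assertion follows from Lemmas 5.2 and 6.2, with the same estimate as in Theorem 6.3. ∎

## 8. Hard formulas of low cost

In [BBH19], the hardness of the formulas of Kleine Büning et al. is traced to cost by first weakening the prefix. Here a *weakening* is a reordering in which each universal variable stays right of every existential variable that preceded it. We now give formulas whose hardness cannot be explained in this way.

**Definition 8.1 (non-equality formulas).** Let $b=\lceil\log m\rceil+2$. The formula $\mathrm{NE}(m)$ has the prefix
$$\exists X_1\forall U_1\cdots\exists X_m\forall U_m\ \exists t_1\cdots t_m\,z_1\cdots z_m,$$
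with $|X_i|=|U_i|=b$. Its matrix consists of $t_1\vee\dots\vee t_m$ and the clauses expressing
$$t_i\to(x_{i,j}\oplus u_{i,j}=z_i)\qquad(i\le m,\ j\le b).$$

The formula has $N=(2b+2)m$ variables. It is a product of the gadget in which $c$ is a correct answer to $a$ unless $c$ equals $a$ or its complement $\bar a$. The universal player wins by playing $u_{i,1}=x_{i,1}$ and $u_{i,2}=\neg x_{i,2}$, with all her other variables set to zero.

**Proposition 8.2.** *Every formula obtained from $\mathrm{NE}(m)$ by restricting existential variables and weakening the prefix has cost at most $8m$.*

*Proof.* During the game, let $\Pi$ be the expected number of indices $i$ with $U_i\in\{X_i,\bar X_i\}$ when the unassigned universal variables are chosen uniformly at random.

If no variable of $U_i$ has been assigned, the contribution of $i$ is $2^{1-b}$, whatever the value of $X_i$. Otherwise $X_i$ is already known. Thus $\Pi$ is well defined and is unaffected by existential moves. Initially, $\Pi=m2^{1-b}\le1/2$.

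At a universal block, consider the $2^b$ responses of the form $u_{i,j}=s_j$, for $s\in\{0,1\}^b$. For uniform $s$, the variables of any one $U_i$ in this block receive independent uniform values. The average new value of $\Pi$ therefore equals its old value, and the universal player can choose an $s$ that does not increase it.

At the end $\Pi$ is an integer less than one, so she wins. She has used at most $2^b\le8m$ responses in each block. ∎

**Theorem 8.3.** *Every semantic refutation of $\mathrm{NE}(m)$ in QU-Resolution, $\mathsf{CP}{+}\forall\mathsf{red}$ or $\mathsf{PCR}{+}\forall\mathsf{red}$ has size at least $(3/2)^m=2^{\Omega(N/\log N)}$.*

*Proof.* *Clauses and inequalities.* Clauses are linear inequalities. By Theorem 4.8 and Proposition 5.1, it suffices to show that the gadget has local cost at least $3/2$ for halfspaces.

Given a schedule $d$, let $a_0$ minimise it. Let $\mu$ choose $a_0$ with probability $1/3$ and a uniform point with probability $2/3$. Consider a slice $F\cap\{d\ge r\}$. If $r>d(a_0)$, the slice omits $a_0$ and has probability at most $2/3$.

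Otherwise the slice is the whole halfspace $F=\{\lambda<\theta\}$. Its elements have a common correct answer $c$, so $F$ contains neither $c$ nor $\bar c$. For every $a$ we then have
$$\lambda(a)+\lambda(\bar a)=\lambda(c)+\lambda(\bar c)\ge2\theta.$$
Hence $F$ contains no complementary pair and covers at most half of the cube. Thus $\mu(F)\le1/3+1/3$.

*Polynomials with twin variables.* Here a standard random restriction argument suffices. Define $\rho$ by treating the blocks $X_i$ independently. Each is left free with probability $1/3$, and is otherwise given a uniform value. Let $L_r$, say $P=0$, be the first line that is independent of $T$ and is not a tautology under $\rho$.

Any total assignment that extends $\rho$ and satisfies $\phi$ also satisfies $L_1,\dots,L_r$. Indeed, consequence preserves this property, and every reduction up to this point is applied to a line that is a tautology under $\rho$. Since $L_r$ is independent of $T$, the polynomial $P$ vanishes on every extension of $\rho$ that contains an incorrect answer.

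Choose a total assignment $\tau\supseteq\rho$ with $P(\tau)\ne0$. For a set $I$ of free blocks, obtain $\tau^I$ by giving $X_i$ the value of $U_i$ for each $i\in I$. If $I\ne\emptyset$, then $\tau^I$ contains an incorrect answer. Consequently,
$$\sum_I(-1)^{|I|}P(\tau^I)=P(\tau)\ne0.$$
A monomial contributes zero to this sum if it vanishes under $\rho$, or if it mentions no variable of some free block. So, for every $\rho$, some monomial in the refutation survives $\rho$ and mentions every free block.

Fix a monomial. A block that it does not mention must be assigned, which has probability $2/3$. A block that it mentions must be free or be assigned without making the monomial zero. This has probability at most $1/3+(2/3)(1/2)=2/3$.

The monomial therefore qualifies with probability at most $(2/3)^m$, and the refutation contains at least $(3/2)^m$ monomials. ∎

## 9. Conclusions and Open Problems

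Counting responses gives lower bounds of at most $2^{N/2}$. The Product Theorem shows that genuine hardness reaches $2^{N-o(N)}$, already for 3-QCNFs of cost two. The non-equality formulas show that cost can also miss a superpolynomial lower bound altogether.

#### Open problems

*Bounded alternation.* Our proof uses a separate universal block for each copy of the gadget. Is there a family of $\Sigma_3$ 3-QCNFs with a genuine lower bound of $2^{N-o(N)}$? A direct product theorem for decision lists that answer all copies at once would be a natural route.

*Twin variables.* Does Theorem 6.3 hold for $\mathsf{PCR}$? Suppose that the indicator of $\bigwedge_i(u_i=y_{X_i})$ is a linear combination of $S$ conjunctions of literals. The indicators for fewer rounds are obtained from it by substitution. The argument of Proposition 6.4 then gives a semantic $\mathsf{PCR}{+}\forall\mathsf{red}$ refutation of size $O(mS)$. A positive answer would thus give an explicit Boolean function that needs $2^{N-o(N)}$ terms in every such representation. We know of no bound of that strength.

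*Richer lines.* Our capacity bounds use the fact that projections of a line's falsifying set remain simple. This fails for 3-DNFs, whose falsifying sets can have arbitrary projections. It would be interesting to know whether a product theorem holds for such lines.
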